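# Sharp inverse theorems for the Besov smoothness of trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Besov smoothness index of a function on an adaptive decision tree has been proposed as a measure of how well a representation clusters its classes. Smoothness is known to imply fast approximation by trees. We determine how much of the converse is true. If the best trees with $M$ leaves have error $O(M^{-\alpha})$, then for every $\beta<\alpha/4$ the function has smoothness $\beta$ on a single tree, in any dimension and for any data distribution. The constant $4$ is optimal, even for indicator functions, Lebesgue measure and axis-aligned splits. In the plane, in this same setting, the optimal constant is the golden ratio. For hyperplane splits and arbitrary distributions we find the exact constant for every dimension and every number of trees.

## 1 Introduction

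Our starting point is the proposal of Elisha and Dekel [1] to study the layers of a deep network through function space theory. They view the labels as a function of the features in a layer and measure its Besov smoothness on the trees of a forest. Their Jackson estimate shows that smooth functions are well approximated. They also argue that tree methods fail when the geometry detected by this index is absent. To justify that claim one needs an inverse theorem.

The difficulty is that smoothness is measured on one tree, which has to serve all accuracies. The best tree with $M$ leaves may be rebuilt for each $M$.

An image illustrates the conflict. Let $\varphi=(1+\sqrt5)/2$. Draw $Q$ vertical stripes, and overwrite them with $Q^{\varphi-1}$ very thin horizontal bands, each carrying $Q$ horizontal stripes. About $Q$ leaves capture the vertical stripes, and about $Q^{\varphi}$ leaves capture everything. A single tree has to choose. If it cuts out the bands first, the vertical stripes cost $Q^{\varphi}$ leaves. If it cuts the vertical stripes first, the bands cost $Q^{1+\varphi}=Q^{\varphi^2}$ leaves. Either way, one exponent is multiplied by $\varphi$.

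We find the worst possible loss of this kind. Let $a(f)$ be the approximation rate of the best trees, and let $b_J(f)$ be the best rate obtainable by pruning and weighting one fixed forest of $J$ trees. For a single balanced tree, the pruning rate is the smoothness index of [1]. Over bounded functions, the supremum of $a(f)/b_J(f)$ is as follows.

| Splits | Measure | Dimension | Trees | Supremum |
|---|---|---|---|---|
| hyperplanes | arbitrary | $n$ | $J$ | $\min_{\lambda\ge1}\sum_{i=0}^{n-1}\lambda^{1-iJ}$ |
| axis-aligned | Lebesgue | $n\to\infty$ | $J$ | $(J+1)^{1+1/J}/J$, which is $4$ for $J=1$ |
| axis-aligned | Lebesgue | $2$ | $1$ | $\varphi$ |

The closest work is that of Petrushev [4], Karaivanov and Petrushev [5], and Dekel and Leviatan [6], who relate approximation from a fixed hierarchy of partitions to Besov-type spaces. This theory was carried to forests and networks in [1]–[3]. The question whether one hierarchy can compete with all others at every size goes back to [4], [5], and is an instance of the library problem discussed in [7]. We know of no earlier answer for $L_p$ with $p<\infty$. Optimal trees are studied in [8], [9]. The lower bounds of [10] concern particular top-down heuristics, whereas ours hold for every splitting rule.

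The numbers $4$ and $(J+1)^{1+1/J}/J$, and the geometric schedules behind them, come from online bidding and contract scheduling [11], [12]. Here they appear in the exponent of approximation. Other borrowed ideas are credited where they are used.

Section 2 relates pruning to Besov smoothness. Section 3 proves the inverse theorem, and Section 4 proves that it is sharp. Section 5 treats the plane. Section 6 returns to representation layers, and Section 7 concludes.

## 2 Prunings and wavelet decompositions of forests

Let $\mu$ be a finite Borel measure on $\Omega_0=[0,1]^n$, and let $f\in L_2(\mu)$ take values in a Euclidean space. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $|\Omega|$ for volume. A *two-class* function takes values in $\{0,1\}$.

A *tree*, finite or infinite, has root $\Omega_0$. Each internal node is split by a hyperplane into two nonempty disjoint convex children, with the hyperplane assigned to one side. We consider three classes of trees:

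- *oblique* trees, which use any hyperplanes;
- *axis-aligned* trees, which use hyperplanes $x_i=c$;
- *dyadic* trees, which always bisect one side of a box.

A *pruning* is a finite subtree that contains the root and is closed under taking parents and siblings. We identify it with its partition $P$ into leaves. The function $f_P$ replaces $f$ by its mean on each leaf. The union of prunings $P_1,\dots,P_K$ of one tree is a pruning that refines each of them and has at most $\sum_k\#P_k$ leaves.

For a forest $\mathcal F=\{\mathcal T_1,\dots,\mathcal T_J\}$ put
$$E_M(f,\mathcal F)=\inf\Big\|f-\sum_{j=1}^J w_jf_{P_j}\Big\|,$$
where $P_j$ is a pruning of $\mathcal T_j$ with at most $M$ leaves, $w_j\ge0$ and $\sum_j w_j=1$. Within a given class of trees, put $e_M(f)=\inf_{\mathcal T}E_M(f,\mathcal T)$.

**Definition 2.1.** The *rate* of a sequence $\varepsilon_M$ is $\sup\{\alpha\ge0:\varepsilon_M=O(M^{-\alpha})\}$. We denote the rate of $e_M(f)$ by $a(f)$ and the rate of $E_M(f,\mathcal F)$ by $\alpha(f,\mathcal F)$. The supremum of $\alpha(f,\mathcal F)$ over forests of $J$ trees is $b_J(f)$.

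Clearly $b_1(f)\le a(f)$. For two-class $f$, the errors $f-f_{P_j}$ never have opposite signs, and some weight is at least $1/J$. Hence
$$J^{-1}\min_jE_M(f,\mathcal T_j)\le E_M(f,\mathcal F)\le\min_jE_M(f,\mathcal T_j).\tag{2.1}$$
In particular, $b_J(f)\le a(f)$ for two-class functions.

We now recall the wavelets of [1], [2]. Let $\bar f_\Omega$ be the mean of $f$ on $\Omega$. For a child $\Omega'$ of $\Omega$, set $\psi_{\Omega'}=\mathbf 1_{\Omega'}(\bar f_{\Omega'}-\bar f_\Omega)$, or zero if $\mu(\Omega')=0$. Let $\Psi_\Omega$ be the sum of the wavelets of the two children of $\Omega$. The $\Psi_\Omega$ are projections of $f$ onto mutually orthogonal subspaces.

We write $f\in\mathcal B^\alpha(\mathcal T)$ if $f=\bar f_{\Omega_0}+\sum_\Omega\Psi_\Omega$ and
$$\sum_{\Omega\ne\Omega_0}\|\psi_\Omega\|^\tau<\infty,\qquad \frac1\tau=\alpha+\frac12.\tag{2.2}$$
Replacing $\psi$ by $\Psi$ in (2.2) gives the same condition.

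A tree is *balanced* if $\mu(\Omega')\le\rho\,\mu(\Omega)$ for every child, with a fixed $\rho<1$. This is the hypothesis used in [1]. For Lebesgue measure and balanced trees, [1, Theorem 3.7] shows that the sum in (2.2) is equivalent to the Besov sum $\sum_\Omega|\Omega|^{-\alpha\tau}\int_\Omega|f-\bar f_\Omega|^\tau$. The next lemma is standard nonlinear approximation.

**Lemma 2.2.** *Let $\alpha>0$.*

*(i) If $\alpha<\alpha(f,\mathcal T)$, then $f\in\mathcal B^\alpha(\mathcal T)$.*

*(ii) If $f\in\mathcal B^\alpha(\mathcal T)$, then sums of $M$ terms $c_\Omega\mathbf 1_\Omega$, $\Omega\in\mathcal T$, approximate $f$ with error $O(M^{-\alpha})$.*

*(iii) If the conclusion of (ii) holds, $f$ is bounded and $\mathcal T$ is balanced, then $\alpha(f,\mathcal T)\ge\alpha$.*

*Proof.* Let $c_1\ge c_2\ge\cdots$ be the norms $\|\Psi_\Omega\|$.

(i) The function $f_P-\bar f_{\Omega_0}$ is the sum of $\Psi_\Omega$ over the $\#P-1$ internal nodes of $P$. So the full expansion converges to $f$, and $\sum_{m\ge M}c_m^2=O(M^{-2\beta})$ for some $\beta>\alpha$. Thus $c_m=O(m^{-\beta-1/2})$, which gives (2.2).

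(ii) We have $c_m=O(m^{-1/\tau})$, so $\sum_{m>M}c_m^2=O(M^{-2\alpha})$.

(iii) Choose $D=O(\log M)$ with $M\rho^D\le M^{-2\alpha}$, and drop the terms of depth greater than $D$. This changes the approximant on a set of measure $O(M^{-2\alpha})$. What remains is constant on the leaves of a pruning with at most $MD+1$ leaves. After projecting its values onto the ball of radius $\|f\|_\infty$, its error is $O(M^{-\alpha})$. ∎

So for bounded $f$ and balanced $\mathcal T$, the number $\alpha(f,\mathcal T)$ is both the Besov smoothness index and the best $M$-term rate. Dyadic trees are balanced for Lebesgue measure, and they achieve the optimal axis-aligned rate.

**Lemma 2.3.** *For Lebesgue measure and bounded $f$, the rate $a(f)$ is the same for dyadic and axis-aligned trees.*

*Proof.* We ignore boundaries of boxes. Take an axis-aligned tree with $M$ leaves and round its thresholds down to multiples of $2^{-L}$, keeping its leaf values. The approximant changes on volume at most $M2^{-L}$.

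Grow a dyadic tree as follows. If a box $B$ is not contained in a leaf, take the deepest node containing $B$. Its cut $x_i=c$ passes through the interior of $B$, and we bisect side $i$ of $B$. No side falls below $2^{-L}$, so the process stops.

Suppose a final box lies in the leaf $\prod_iX_i$. Its $i$-th side is either $[0,1]$, or has a dyadic parent whose interior contains a threshold of an ancestor of that leaf. Such a threshold is not interior to $X_i$. So the side is one of the at most $2L$ maximal dyadic subintervals of $X_i$. There are therefore at most $M(2L)^n$ final boxes. To preserve a rate $\alpha$, take $L=\lceil(2\alpha+1)\log_2M\rceil$. ∎

## 3 A dimension-free inverse theorem

Define
$$\kappa_{n,J}=\min_{\lambda\ge1}\sum_{i=0}^{n-1}\lambda^{1-iJ},\qquad
\kappa_{\infty,J}=\min_{\lambda>1}\frac{\lambda}{1-\lambda^{-J}}=\frac{(J+1)^{1+1/J}}J\le4.$$
The sums increase with $n$ and their minimizers lie in $[1,4]$. By compactness, $\kappa_{n,J}\uparrow\kappa_{\infty,J}$. For $J=1$ the sequence begins $1,\ 2,\ 3,\ 3.61\ldots$

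The dimension enters through a counting lemma. Its proof uses the lexicographic argument from the fractional Helly theorem [13].

**Lemma 3.1.** *The common refinement of $k\ge n$ finite convex partitions $P_1,\dots,P_k$ of $\Omega_0$ has at most*
$$\sum_{I\subset\{1,\dots,k\},\ \#I=n}\ \prod_{i\in I}\#P_i$$
*nonempty cells.*

*Proof.* Choose a point in each cell of the refinement. Replace each cell of each $P_i$ by the convex hull of the chosen points that it contains. The hulls are compact, are disjoint within each $P_i$, and have the same pattern of nonempty $k$-fold intersections.

Let $z$ be the lexicographic minimum of one such intersection. The points lexicographically below $z$ form a convex set that misses it. By Helly's theorem, this set already misses the intersection of some $n$ of the $k$ hulls. These $n$ hulls determine $z$ as their lexicographic minimum, and $z$ determines the other hulls. ∎

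**Theorem 3.2.** *For each class of trees, every $\mu$, every $f\in L_2(\mu)$ and every $J\ge1$,*
$$b_J(f)\ge a(f)/\kappa_{n,J}.$$
*In particular, if $0<\beta<a(f)/4$, then $f\in\mathcal B^\beta(\mathcal T)$ for some tree $\mathcal T$. For bounded $f$, Lebesgue measure and axis-aligned splits, the trees can be chosen dyadic.*

*Proof.* Fix $0<\alpha<a(f)$ and $\lambda>1$. Put $M_k=2^{\lambda^k}$ for $k\in\mathbb Z$. For each $k\ge1$ choose a finite tree with at most $M_k$ leaves and error $O(M_k^{-\alpha})$.

Build $\mathcal T_j$ in stages $k=j,\ j+J,\ j+2J,\dots$. At stage $k$, attach the $k$-th finite tree below every current leaf, skipping cuts that leave one side empty. This preserves the class of the tree. The resulting pruning has error $O(M_k^{-\alpha})$. By Lemma 3.1, or trivially if there have been fewer than $n$ stages, it has at most
$$S_k=k^nM_kM_{k-J}\cdots M_{k-(n-1)J}$$
leaves.

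Put $\gamma=\sum_{i=0}^{n-1}\lambda^{1-iJ}$. Then $S_{k+1}=M_k^{\gamma+o(1)}$. For $S_k\le M<S_{k+1}$, giving weight one to the stage $k$ pruning yields $E_M(f,\mathcal F)\le M^{-\alpha/\gamma+o(1)}$. Let $\alpha\uparrow a(f)$ and take the infimum of $\gamma$ over $\lambda>1$. The remaining statements follow from Lemmas 2.2 and 2.3. ∎

## 4 Sharpness of the constants

The construction above makes no attempt to align successive trees. We now show that, in the worst case, nothing can be gained by trying.

**Theorem 4.1.** *Let $J\ge1$ and $\alpha>0$.*

*(i) For every $n$ there are a two-class $f$ and a measure with positive bounded density such that, for oblique trees,*
$$a(f)=\alpha,\qquad b_J(f)=\alpha/\kappa_{n,J}.$$

*(ii) For every $0<\kappa<\kappa_{\infty,J}$ and all $n\ge n_0(\kappa,J)$, there is a two-class $f$ such that, for Lebesgue measure and axis-aligned trees,*
$$a(f)\ge\alpha,\qquad b_J(f)\le\alpha/\kappa.$$

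### 4.1 Reduction to a bidding problem

An *$(\alpha,\kappa)$-obstruction* is a family of two-class functions $g=g_Q$, indexed by large integers $Q$. Each comes with a measure whose density takes values in $(0,1]$, and we require:

**(O1)** $e_M(g)\le CM^{-\alpha}$ for all $M$, with $C$ independent of $Q$.

**(O2)** For each $R$ and all large $Q$, no forest of $J$ trees satisfies $\min_jE_M(g,\mathcal T_j)\le RM^{-\alpha/\kappa}$ for all $M$.

Each condition may refer to axis-aligned or to oblique trees. To verify (O1), it suffices to find fixed exponents $0<\Delta_1\le\dots\le\Delta_p$ such that
$$\begin{gathered}\|g\|^2=O(Q^{-2\alpha\Delta_1}),\\ O(Q^{\Delta_k})\text{ leaves give squared error }O(Q^{-2\alpha\Delta_{k+1}})\quad(k<p),\\ O(Q^{\Delta_p})\text{ leaves give error }0.\end{gathered}\tag{4.1}$$

**Lemma 4.2.** *Suppose that $\kappa_i\to\kappa>0$ and that an $(\alpha,\kappa_i)$-obstruction exists for each $i$. Then there are a two-class $f$ and a measure $\mu$ with positive bounded density such that $a(f)\ge\alpha$ and $b_J(f)\le\alpha/\kappa$, in the classes of (O1) and (O2) respectively. If the obstructions use Lebesgue measure, then $\mu$ is Lebesgue measure.*

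*Proof.* Let $C_i\ge1$ be the constants in (O1). Choose $v_i>0$ with $\sum v_i\le1$ and $\sum v_iC_i^24^{\alpha i}<\infty$. From the $i$-th obstruction choose a member satisfying (O2) with $R=iv_i^{-1/2}$. Transplant these functions and their densities affinely to consecutive slabs of widths $v_i$ in the first coordinate. Elsewhere use $f=0$ and density one.

Given $M$, allot $\lfloor M2^{-i}\rfloor$ leaves to slab $i$ for $i\le\log_2M$, and one leaf with value zero to the rest of the cube. Then
$$e_M(f)^2\le\sum_iv_iC_i^2(2^{i+1}/M)^{2\alpha}=O(M^{-2\alpha}).$$

If $b_J(f)>\alpha/\kappa$, then (2.1) gives a forest with $\min_jE_M(f,\mathcal T_j)\le AM^{-\beta}$ for some $\beta>\alpha/\kappa$. Restrict it to slab $i$ and rescale. The bound becomes $Av_i^{-1/2}M^{-\beta}$, which contradicts (O2) for large $i$. ∎

The next lemma is a version of the scheduling lower bound of [12] in which only the last $w$ bids of each colour are charged.

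A *schedule* is a sequence of integers $0=k_0<k_1<\dots<k_m=K$ together with a colouring of $\{1,\dots,m\}$ by $J$ colours. Given $w\ge1$, let $W_j$ consist of the $w$ largest indices $i\le j$ having the colour of $j$, or all of them if there are fewer.

**Lemma 4.3.** *If $0<\kappa<\kappa_{w,J}$, there are positive integers $d_1<\dots<d_K$ such that every schedule has an index $j$ with*
$$\sum_{i\in W_j}d_{k_i}>\kappa\,d_{k_{j-1}+1}.$$

*Proof.* Fix an integer $N$ with $\kappa'=\kappa(1+1/N)<\kappa_{w,J}$, and put $d_k=N+k$ for $k\ge0$. Suppose that a schedule has no such index. Then $x_j=d_{k_j}$ satisfies
$$\sum_{i\in W_j}x_i\le\kappa'x_{j-1}\qquad(1\le j\le m).\tag{4.2}$$
In particular $1<x_j/x_{j-1}\le4$, so $m\to\infty$ as $K\to\infty$. Put $\lambda=(x_m/x_0)^{1/m}\in[1,4]$.

Let $\pi(j)$ be the previous index with the colour of $j$, and let $G=\{j:\#W_j=w\}$. At most $(w-1)J$ indices lie outside $G$. For $0\le i<w$,
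$$\sum_{j\in G}\log\frac{x_j}{x_{j-1}}\ge m\log\lambda-O(1),\qquad
\sum_{j\in G}\log\frac{x_j}{x_{\pi^i(j)}}\le iJm\log\lambda.$$
The second inequality follows by telescoping within each colour, where each consecutive gap is counted at most $i$ times.

Hence the average over $G$ of $\log(x_{\pi^i(j)}/x_{j-1})$ is at least $(1-iJ)\log\lambda-O(1/m)$. Divide (4.2) by $x_{j-1}$, average over $G$ and apply Jensen's inequality. This gives
$$\kappa'\ge e^{-O(1/m)}\sum_{i=0}^{w-1}\lambda^{1-iJ}\ge e^{-O(1/m)}\kappa_{w,J},$$
which is false for large $K$. ∎

We extract a schedule from a forest by following a typical point. Fix $0<\Delta_1<\dots<\Delta_K$. Suppose that for each $l$ some cells are declared *$l$-thin*, and that subcells inherit this property. Assume that for every $k$ and every tree partition $P$,
$$\sum_{\substack{\Omega\in P\text{ not }l\text{-thin}\\ \text{for any }l\ge k}}|\Omega|\ \le\ CQ^{2\alpha\Delta_k}\|g-g_P\|^2+o(1)\tag{4.3}$$
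as $Q\to\infty$, uniformly in $P$.

**Lemma 4.4.** *If (4.3) holds and (O2) fails, then there is a schedule with the following property for infinitely many $Q$. For each $j$, some cell of volume at least*
$$Q^{-\kappa\Delta_{k_{j-1}+1}}(\log Q)^{-2}$$
*is $k_i$-thin for all $i\le j$ having the colour of $j$.*

*Proof.* Take the forests that violate (O2), and put $M_k=\lceil Q^{\kappa\Delta_k}\log Q\rceil$. For each $k$, some tree $\mathcal T_{c(k)}$ has a pruning with at most $M_k$ leaves and squared error $o(Q^{-2\alpha\Delta_k})$. Let $P_k$ be its union with the earlier prunings chosen from the same tree. Then $\#P_k\le KM_k$.

The cells of $P_k$ with volume below $Q^{-\kappa\Delta_k}(\log Q)^{-2}$ have total volume $o(1)$. So do the cells counted in (4.3). For large $Q$, choose a point outside all these cells, for all $k$. Its cell $\Omega_k\in P_k$ has volume at least $Q^{-\kappa\Delta_k}(\log Q)^{-2}$ and is $l(k)$-thin for some $l(k)\ge k$.

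Set $k_0=0$ and $k_j=l(k_{j-1}+1)$ until $K$ is reached. Give $j$ the colour $c(k_{j-1}+1)$. Cells from the same tree are nested, so $\Omega_{k_{j-1}+1}$ has the required properties. There are finitely many schedules, so one of them recurs for infinitely many $Q$. ∎

### 4.2 Oblique trees in each dimension

*Proof of Theorem 4.1(i).* Fix $0<\kappa<\kappa_{n,J}$, and take $\Delta_k=d_k$ from Lemma 4.3 with $w=n$. Choose unit vectors $\theta_1,\dots,\theta_K$ such that any $n$ or fewer are linearly independent. Put $h_k=Q^{-d_k}$.

Let $\xi_k$ be a two-class function that is constant on each slab $ih_k\le\theta_k\cdot x<(i+1)h_k$, $i\in\mathbb Z$. Call a convex set *$l$-thin* if its width in direction $\theta_l$ is at most $h_l(\log Q)^4$. We prove the following in the Appendix.

**Lemma 4.5.** *For large $Q$, the slab values can be chosen so that, for every $k$ and every convex $\Omega\subset\Omega_0$ that is not $l$-thin for any $l\ge k$,*
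$$|\Omega\cap\{\xi_k=\dots=\xi_K=s\}|\ge2^{-n-K-2}|\Omega|,\qquad s=0,1.$$

Take $g=\xi_K$ and the density
$$\sum_{k=1}^KQ^{-2\alpha d_k}\mathbf 1_{\{\xi_k=\dots=\xi_K\}}.$$
It lies in $(0,1]$ for large $Q$. The function $\xi_k$ needs $O(Q^{d_k})$ leaves. Wherever it differs from $g$, the first $k$ terms of the density vanish. This gives (4.1), and hence (O1).

On a cell as in Lemma 4.5, both classes have measure at least $cQ^{-2\alpha d_k}|\Omega|$. The squared error of a constant on that cell is at least half the smaller of the two measures. This proves (4.3).

Suppose (O2) fails, and apply Lemma 4.4. Since $\#W_j\le n$, the directions $\theta_{k_i}$, $i\in W_j$, are independent. So the $j$-th cell has volume at most $C(\log Q)^{4n}\prod_{i\in W_j}h_{k_i}$. Comparing the two volume bounds as $Q\to\infty$ gives
$$\sum_{i\in W_j}d_{k_i}\le\kappa\,d_{k_{j-1}+1}\quad\text{for every }j,$$
contrary to Lemma 4.3.

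Thus obstructions exist for all $0<\kappa<\kappa_{n,J}$. Lemma 4.2 gives $a(f)\ge\alpha$ and $b_J(f)\le\alpha/\kappa_{n,J}$. Theorem 3.2 forces equality in both. ∎

### 4.3 Axis-aligned trees and Lebesgue measure

Under Lebesgue measure the features are independent, so we can no longer correlate them to obtain several descriptions of the same label. Instead we use small sets that can be located in several ways. Indexing them by transversals of blocks adapts the lower bound for incremental medians in [11, Theorem 9].

*Proof of Theorem 4.1(ii).* Choose $w$ and $\kappa'$ with $\kappa<\kappa'<\kappa_{w,J}$, and take $d_1,\dots,d_K$ from Lemma 4.3 for $\kappa'$. Put $q=K\sum_kd_k$. Choose an integer $D$ so large that
$$\Delta_k:=Dd_k+qK\quad\text{satisfies}\quad\kappa\Delta_k\le\kappa'Dd_k\qquad(1\le k\le K).$$
Put $n_0=D\sum_kd_k$ and $\Delta_{K+1}=n_0+qK$. Divide the first $n_0$ coordinates into blocks $I_k$ of size $Dd_k$.

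A *type of level $k$* is a tuple $s=(i_k,\dots,i_K)$ with $i_l\in I_l$. A *comb* is a periodic subset of $[0,1]$ with one interval per period. To each type $s$ of level $k$, assign a comb $C_s$ of period $1/Q$ and measure $Q^{-2\alpha\Delta_k/(K-k+1)}$. The number of types does not depend on $Q$, so for large $Q$ we can make all the combs disjoint. Set
$$A_s=\{x:x_i\in C_s\text{ for all }i\in s\},\qquad g=\mathbf 1_{\bigcup_sA_s}.$$
A type of level $k$ has $|A_s|=Q^{-2\alpha\Delta_k}$.

*Verification of (O1).* To *read* a coordinate means to cut it at all comb endpoints. This multiplies the number of leaves by $O(Q)$.

Given $k\le K$, read the block $I_k$. Every type $s$ of level at most $k$ has one coordinate $i\in I_k$. Flag $s$ if $x_i\in C_s$. If at most $q$ types are flagged, read all their coordinates and output whether $x$ lies in one of their sets $A_s$. Otherwise output zero. This tree has $O(Q^{\Delta_k})$ leaves.

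It errs only on sets $A_s$ of level above $k$, or where more than $q$ types are flagged. Since the combs are disjoint, different flags come from different coordinates. By independence, the second event has volume
$$O(Q^{-2\alpha\Delta_1q/K})=O(Q^{-2\alpha\Delta_{K+1}}),$$
because $\Delta_1q/K\ge(D+qK)\sum_kd_k\ge\Delta_{K+1}$. Finally, reading all $n_0$ coordinates represents $g$ exactly. This proves (4.1) with $p=K+1$.

*Verification of (O2).* Call a box *$l$-thin* if all its sides in the block $I_l$ are shorter than $1/Q$. Suppose $\Omega$ is not $l$-thin for any $l\ge k$. Choosing a side of length at least $1/Q$ from each of these blocks gives a type $s$ of level $k$. At least half of each chosen side is covered by full periods, so
$$|\Omega\cap A_s|\ge2^{-K}Q^{-2\alpha\Delta_k}|\Omega|.$$
If $\bar g_\Omega\le1/2$, the squared error on $\Omega$ is at least half of this. The cells with $\bar g_\Omega>1/2$ have total volume at most $2\|g\|^2=o(1)$. Hence (4.3) holds.

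If (O2) failed, Lemma 4.4 and the disjointness of the blocks would give
$$D\sum_{i\in W_j}d_{k_i}\le\kappa\Delta_{k_{j-1}+1}\le\kappa'Dd_{k_{j-1}+1}\quad\text{for every }j,$$
contrary to Lemma 4.3. Lemma 4.2 completes the proof. ∎

## 5 The plane and the golden ratio

For images, Theorem 3.2 loses a factor $\kappa_{2,1}=2$. Under Lebesgue measure we can do better by combining the good trees one cut at a time.

**Theorem 5.1.** *Let $n=2$, let $\mu$ be Lebesgue measure, and let $a(f)$ refer to axis-aligned trees.*

*(i) If $f$ is bounded and $0<\beta<a(f)/\varphi$, then $f\in\mathcal B^\beta(\mathcal T)$ for some dyadic tree $\mathcal T$. Hence $b_1(f)\ge a(f)/\varphi$.*

*(ii) For every $\alpha>0$ there is a two-class $f$ with $a(f)=\alpha$ and $\alpha(f,\mathcal T)\le\alpha/\varphi$ for every tree $\mathcal T$, including oblique trees.*

*Proof of (i).* Assume $|f|\le1$ and fix $\alpha$ with $\varphi\beta<\alpha<a(f)$. By Lemma 2.3, for each integer $t\ge1$ there is a dyadic tree $\mathcal S_t$ with at most $2^t$ leaves whose approximant $f_t$ satisfies $\|f-f_t\|^2\le C2^{-2\alpha t}$.

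*Step 1: trees as monotone labelings.* Consider all dyadic rectangles $R=X\times Y$, and write $\ell(X)=-\log_2|X|$. Order them by
$$X\times Y\preceq X'\times Y'\iff X\subseteq X'\text{ and }Y\supseteq Y'.$$
This is the order familiar from time-frequency tilings [14].

Call $R$ *vertical* in $\mathcal S_t$ if that tree bisects $X$ at a node $X\times Y'$ with $Y'\supseteq Y$. Call it *horizontal* if the tree bisects $Y$ at a node $X'\times Y$ with $X'\supseteq X$.

A rectangle cannot be both. The two nodes would intersect, so one would contain the other. They are distinct, and the smaller would still have the full side that the larger had bisected, which is impossible.

An interval is bisected only after its dyadic ancestors have been bisected at ancestor nodes. So the vertical rectangles form an upward closed set, and the horizontal rectangles form a downward closed set.

*Step 2: the new tree.* Let $V_t$ be the set of rectangles that are vertical in $\mathcal S_s$ for every integer $s\in[t,\varphi t]$. Define $H_t$ in the same way for horizontal rectangles. We let the first unanimous window decide:
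$$V=\bigcup_t\Big(V_t\setminus\bigcup_{u<t}H_u\Big).$$
To force cells to shrink, put
$$F_V=\{R:\ell(Y)\ge2^{\ell(X)}\},\quad F_H=\{R:\ell(X)\ge2^{\ell(Y)}\},\quad V^*=(V\cup F_V)\setminus F_H.$$
The sets $F_V$ and $F_H$ are disjoint, and $V^*$ is upward closed. Windows with opposite verdicts share no integer, so
$$V_t\setminus V^*\subset F_H\cup\bigcup_{u<t/\varphi}H_u,\qquad
H_t\cap V^*\subset F_V\cup\bigcup_{u<t/\varphi}V_u.\tag{5.1}$$

Define $\mathcal T$ by bisecting $X$ at a node $R\in V^*$, and bisecting $Y$ otherwise. If $\ell(X)$ stayed bounded along a branch, the branch would eventually remain in $F_V$, forcing further bisections of $X$. The same argument applies to $Y$. So diameters tend to zero along every branch, and the wavelet expansion converges to $f$ by martingale convergence.

*Step 3: counting significant rectangles.* Let $h_X$ be the $L_2$-normalized Haar function of $X$, and put
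$$v(R;g)=\int_Y\Big|\int g(x,y)h_X(x)\,dx\Big|^2dy.$$
By Bessel's inequality, the sum of $v(R;g)$ over all $R$ with a given value of $\ell(Y)$ is at most $\|g\|^2$.

Set $L=(2\alpha+\varphi)t$, $\eta_t=2^{-L}$ and $A_t=\{R:v(R;f)>\eta_t\}$. Since $v(R;f)\le|R|$, every $R\in A_t$ has $\ell(X)+\ell(Y)\le L$.

Let $s\in[t,\varphi t]$, and suppose that $R\in A_t$ is not vertical in $\mathcal S_s$. There are two cases.

- The tree $\mathcal S_s$ bisects $X$ at a node $X\times Y'$ with $Y'\subsetneq Y$. That node and $\ell(Y)$ determine $R$, so there are at most $(L+1)2^s$ such rectangles.
- Otherwise $f_s(\cdot,y)$ is constant on $X$ for almost every $y\in Y$. Then $v(R;f)=v(R;f-f_s)$. There are at most $(L+1)C2^{-2\alpha s}/\eta_t\le C(L+1)2^{\varphi t}$ such rectangles.

Summing over $s$ gives
$$\#(A_t\setminus V_t)=O(t^22^{\varphi t}).\tag{5.2}$$

Now let $R\in(A_t\cap V_t)\setminus V^*$. Its side $X$ is bisected in $\mathcal S_t$, which leaves at most $2^t$ choices. By (5.1), either $2^{\ell(Y)}\le L$, or $Y$ is bisected in some $\mathcal S_u$ with $u<t/\varphi$. This leaves $O(2^{t/\varphi})$ choices for $Y$. Since $1+1/\varphi=\varphi$,
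$$\#(A_t\setminus V^*)=O(t^22^{\varphi t}).\tag{5.3}$$

*Step 4: counting wavelets.* Let $R$ be a node of $\mathcal T$ at which $X$ is bisected, with $\|\Psi_R\|^2>\eta_t$. By Cauchy–Schwarz, $\|\Psi_R\|^2\le v(R;f)$, so $R\in A_t$.

If $Y=[0,1]$, then either $R$ is counted in (5.2), or $X$ is one of the at most $2^t$ intervals bisected in $\mathcal S_t$.

Otherwise let $\hat Y$ be the parent of $Y$. It was bisected at an ancestor $X'\times\hat Y\notin V^*$ with $X'\supseteq X$. Since $V^*$ is upward closed, $X\times\hat Y\notin V^*$. Also $v(X\times\hat Y;f)\ge v(R;f)$. So $X\times\hat Y$ is counted in (5.3), and it arises from at most two nodes $R$.

Nodes at which $Y$ is bisected are counted in the same way, exchanging the coordinates and using the second inclusion in (5.1). Thus $O(t^22^{\varphi t})$ nodes have $\|\Psi_R\|^2>\eta_t$, and
$$\sum_R\|\Psi_R\|^\tau\le C\sum_{t\ge1}t^22^{\varphi t}\,2^{-(\alpha+\varphi/2)\tau t}.$$
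The series converges when $1/\tau<\alpha/\varphi+1/2$. Hence $f\in\mathcal B^\beta(\mathcal T)$, and Lemma 2.2 gives the bound on $b_1(f)$. ∎

*Proof of (ii).* We make the image of Section 1 precise. Put
$$N=\lceil Q^{\varphi-1}\rceil,\qquad\eta=Q^{-2\alpha},\qquad H=Q^{-2\alpha\varphi}.$$
Let $C$ be a comb of period $1/Q$ and measure $\eta$. Let $C'$ be a comb of period $1/N$ and measure $H$. The set $B=[0,1]\times C'$ consists of $N$ bands. Divide each band into $2Q$ horizontal stripes of height $h=H/(2QN)$. Let $g$ alternate between $0$ and $1$ on these stripes, and let $g(x,y)=\mathbf 1_C(x)$ outside $B$.

Then $\|g\|^2\le2\eta$. An axis-aligned tree with $O(Q)$ leaves has squared error at most $H$, and one with $O(QN)=O(Q^\varphi)$ leaves is exact. So (O1) holds.

Fix $0<\kappa<\varphi$, and suppose that (O2) fails for oblique trees with $J=1$. As in Lemma 4.4, we obtain a pruning $P_1$ and a refinement $P_2$ with
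$$\#P_1=O(Q^\kappa\log Q),\qquad\#P_2=O(Q^{\kappa\varphi}\log Q),$$
and squared errors $o(\eta)$ and $o(H)$. Round the approximants to two-class functions $u_1,u_2$. They differ from $g$ on areas $o(\eta)$ and $o(H)$. Apart from this, we use only that $u_k$ has at most $r$ constant pieces on each chord of a cell of $P_k$. Here $r=1$, but we keep $r$ for the remark below.

We need a fact about chords. Let a convex cell $\Omega$ have horizontal width $w$. Slice it parallel to a segment joining a leftmost and a rightmost point of its closure. The horizontal extent $\omega(s)$ of the chord with intercept $s$ is concave on its support $S$, has maximum $w$, and has integral $|\Omega|$. Hence $|S|\le2|\Omega|/w$, and
$$\int_S(\omega(s)-\delta)\,ds\ge|\Omega|/2\qquad\text{if }w\ge4\delta.\tag{5.4}$$

On a chord of extent $\omega$, the function $u_1$ differs from $\mathbf 1_C(x)$ over an extent at least $\eta(\omega-r/Q)$, since each full period in a constant piece contributes at least $\eta/Q$. By (5.4), the two functions differ on area at least $\eta|\Omega|/2$ in every cell of width at least $4r/Q$. Their total disagreement is at most $o(\eta)+H=o(\eta)$. So these wide cells have total area $o(1)$.

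The cells of $P_1$ with area below $Q^{-\kappa}(\log Q)^{-2}$ also have total area $o(1)$. Every remaining cell has width below $4r/Q$, and therefore height at least
$$\frac{Q^{1-\kappa}}{4r(\log Q)^2}\ge\frac4N$$
for large $Q$. By (5.4) with the axes exchanged, such a cell meets $B$ in area at least $H|\Omega|/2$. Together these narrow cells contain band area at least $(1/2-o(1))H$.

Let $\Omega\in P_2$ lie in one of them. On any vertical interval, the lengths of the two classes within $B$ differ by at most $h$. Integrating over vertical chords, we see that $u_2$ errs in $\Omega$ on area at least
$$\tfrac12\big(|\Omega\cap B|-4r^2h/Q\big).$$
Since the total error is $o(H)$, summing gives
$$\#P_2\ge cHQ/h=2cQ^2N\ge2cQ^{\varphi^2}$$
for some $c>0$. This contradicts $\kappa<\varphi$.

Lemma 4.2 now gives $f$ with $a(f)\ge\alpha$ and $\alpha(f,\mathcal T)\le\alpha/\varphi$ for all $\mathcal T$. Part (i) forces $a(f)=\alpha$. ∎

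**Remark.** A rounded polynomial of degree less than $r$ has at most $r$ constant pieces on a line, up to finitely many points. The proofs of (ii) and Lemma 4.2 therefore apply to piecewise polynomials of any fixed degree, with misclassified area in place of squared error. That area is at most $2^p$ times the $p$-th power of the $L_p$ error. Together with Lemma 2.3 and the truncation in Lemma 2.2(iii), this answers the single-hierarchy question for dyadic partitions of the square. For every fixed degree and every $0<p<\infty$, there is an indicator function for which no one dyadic tree attains the $M$-term $L_p$ rate of the whole library.

## 6 Smoothness analysis of representation layers

Following [1], let $f_k$ be the label function on the normalized features of layer $k$, and give these features the distribution induced by the data. This distribution may be singular and the width of the layer is arbitrary. Theorem 3.2 applies regardless, and gives
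$$b_1(f_k)\le a(f_k)\le4\,b_1(f_k).$$

**Remarks.**

(i) If $f_k$ has no positive Besov smoothness on any tree, then no sequence of trees approximates it at a power rate. This proves, for trees, a precise form of the claim in [1] that geometric structure is necessary.

(ii) If $b_1(f_{k+1})>4b_1(f_k)$, then the optimal approximation rate has increased. No smaller factor supports this inference for general pairs of functions. Indeed, Theorem 4.1(i) with $n=1$ gives $a(f')=b_1(f')=\alpha$, while part (ii) gives $a(f)\ge\alpha$ and $b_1(f)\le\alpha/\kappa$ for any $\kappa<4$.

(iii) A forest is a more faithful probe than a tree, provided that its weights may depend on the budget. For two-class data, $b_J\le a\le\kappa_{\infty,J}b_J$, where $\kappa_{\infty,J}=1+O(\log J/J)$. For $J=100$ the factor is below $1.06$. With fixed equal weights, the sign argument behind (2.1) shows that the pruning rate is that of the worst tree.

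## 7 Conclusion

The best Besov smoothness available on a tree controls the optimal approximation rate up to a dimension-free factor. The loss comes from requiring partitions to be nested, so no splitting rule followed by pruning can remove it.

These results are asymptotic and concern the best possible trees. They do not assert that a greedy algorithm finds them. The counterexamples bound the pruning rate of every tree, and hence the Besov index of every balanced tree. For Lebesgue measure, the exact constant in a fixed dimension $n\ge3$ remains open. So does the constant for one oblique tree in the plane, which we have placed between $\varphi$ and $2$.

## Appendix: Proof of Lemma 4.5

Choose all slab values independently and uniformly from $\{0,1\}$. Put $\Lambda=(\log Q)^2$. Call a segment in $\Omega_0$ *$k$-long* if its extent in direction $\theta_l$ is at least $\Lambda h_l$ for all $l\ge k$. Let $p_{k,s}$ be the fraction of a segment on which $\xi_k=\dots=\xi_K=s$.

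Fix a segment whose extents are at least half these thresholds. The mean of $p_{k,s}$ is at least $2^{-K}$. Changing one slab value changes $p_{k,s}$ by at most the fraction $c_i$ of the segment in that slab. For the slabs of levels $l\ge k$ we have $c_i\le2/\Lambda$ and $\sum c_i\le K$, so $\sum c_i^2\le2K/\Lambda$. McDiarmid's inequality [15] bounds the probability of a downward deviation $u$ by $\exp(-2u^2/\sum c_i^2)$. Hence
$$\Pr\big(p_{k,s}<\tfrac34\,2^{-K}\big)\le e^{-c\Lambda},\qquad c=c(K)>0.$$

Only $Q^{O(1)}$ segments have endpoints on the grid of mesh $Q^{-2d_K}$. For large $Q$, a union bound gives slab values such that $p_{k,s}\ge\frac34 2^{-K}$ for all $k,s$ and all grid segments with the above extents.

Round the endpoints of an arbitrary $k$-long segment to the grid. Each of its points moves by at most $\delta=\sqrt n\,Q^{-2d_K}$, so its extents stay above half the thresholds. A point changes slab only if it is within $\delta$ of a slab boundary. For the levels $l\ge k$, this affects a fraction $O(\delta/h_K)=o(1)$ of the segment. Therefore every $k$-long segment has $p_{k,s}\ge2^{-K-1}$.

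Now let $\Omega$ be as in the lemma, with positive volume, and let $U,U'$ be independent uniform points of $\Omega$. Let $w_l>\Lambda^2h_l$ be the width of $\Omega$ in direction $\theta_l$, for $l\ge k$. The closure of $\Omega$ contains cones of total height $w_l$ over any section perpendicular to $\theta_l$. So the density of $\theta_l\cdot U$ is at most $n/w_l$. The segment $[U,U']$ is thus $k$-long with probability at least $1-2nK/\Lambda\ge1/2$.

Let $Z=(1-t)U+tU'$, with $t$ independent and uniform in $[0,1]$. Then
$$\Pr\big(\xi_k(Z)=\dots=\xi_K(Z)=s\big)\ge2^{-K-2}.$$
Given $t$ and the endpoint of smaller weight, $Z$ is uniform on a copy of $\Omega$ scaled by at least $1/2$ and contained in $\Omega$. Its density is therefore at most $2^n/|\Omega|$, and the lemma follows. ∎

## References

[1] O. Elisha and S. Dekel, "Function space analysis of deep learning representation layers," arXiv:1710.03263, 2017.

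[2] O. Elisha and S. Dekel, "Wavelet decompositions of Random Forests: smoothness analysis, sparse approximation and applications," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] I. Ben-Shaul and S. Dekel, "Sparsity-Probe: analysis tool for deep learning models," arXiv:2105.06849, 2021.

[4] P. Petrushev, "Multivariate $n$-term rational and piecewise polynomial approximation," *J. Approx. Theory*, vol. 121, 2003.

[5] B. Karaivanov and P. Petrushev, "Nonlinear piecewise polynomial approximation beyond Besov spaces," *Appl. Comput. Harmon. Anal.*, vol. 15, 2003.

[6] S. Dekel and D. Leviatan, "Adaptive multivariate approximation using binary space partitions and geometric wavelets," *SIAM J. Numer. Anal.*, vol. 43, 2005.

[7] R. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, 1998.

[8] D. Donoho, "CART and best-ortho-basis: a connection," *Ann. Statist.*, vol. 25, 1997.

[9] Z. Xu, S. Ghosh and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.

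[10] G. Blanc, J. Lange and L.-Y. Tan, "Top-down induction of decision trees: rigorous guarantees and inherent limitations," arXiv:1911.07375, 2019.

[11] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, "Oblivious medians via online bidding," arXiv:cs/0504103.

[12] A. López-Ortiz, S. Angelopoulos and A. M. Hamel, "Optimal scheduling of contract algorithms for anytime problem-solving," *J. Artif. Intell. Res.*, vol. 51, 2014.

[13] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002, Section 8.1.

[14] C. Thiele and L. Villemoes, "A fast algorithm for adapted time-frequency tilings," *Appl. Comput. Harmon. Anal.*, vol. 3, 1996.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.
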